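# THE WEIGHTS OF TWO DUALS ALONG THE EFFICIENT FRONTIER OF A MULTIOBJECTIVE FRACTIONAL PROGRAM

Claude

*Autonomous unpublished manuscript*

The two duals which Coladas, Li and Wang attach to a multiobjective fractional program assign weight vectors $\alpha$ and $\beta$ to each efficient value. We ask how these weights vary along the efficient frontier. For pre-invex programs with $C^1$ data, positive denominators, a compact feasible set and a Slater point, we prove that the normalised vector $(\beta_i^2/\alpha_i)$ is differentiable almost everywhere. The weights themselves can be non-differentiable at almost every point. We find their optimal almost everywhere modulus of continuity in terms of that of the gradients of the data. Both weights are differentiable almost everywhere if these gradients are locally Lipschitz. Under any weaker modulus, a $C^1$ function of the weights keeps this property for all such programs only if it depends on them through the vector above.

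## 1. Introduction

A fractional program can be dualised as it stands or after its denominators have been cleared. Egudo [7] developed both approaches, which go back to Bector and to Schaible, for several ratios. Coladas, Li and Wang [6] gave two duals with matrix multipliers for pre-invex data and showed how to pass between their solutions. Boţ, Chares and Wanka [5] compared the image sets of several further duals. For linear data, Malivert and Popovici [13] showed that the efficient frontier of two ratios is a piecewise linear fractional curve. Yen and Phuong [17], also for linear data, read Malivert's optimality condition as a monotone variational inequality and deduced connectedness and stability results.

Each dual in [6] certifies an efficient value by a vector of weights, $\alpha$ for the first dual and $\beta$ for the second. The relations in [6, Section 5] concern one value at a time. We ask how the weights change when the value moves along the frontier. If all denominators coincide, the frontier lies on a convex surface with normal $\alpha=\beta$, and this normal is differentiable almost everywhere by Alexandrov's theorem [2]. With distinct denominators the frontier need not be convex, and we know of no earlier substitute for that theorem.

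We answer the question for any number of objectives, assuming pre-invex $C^1$ data, positive denominators, a compact feasible set and a Slater point. In Section 3 we show that Alexandrov's theorem survives for the normalised vector $\xi$ proportional to $(\beta_i^2/\alpha_i)$. For linear data, $\xi$ is the weight in the variational inequality of [17]. In Section 4 we show that if the gradients of the data have modulus of continuity $\sigma$, then at almost every point a displacement of length $r$ changes $\alpha$ and $\beta$ by at most a constant times
$$\min\Big\{\inf_{\rho>0}\Big(\frac{r^2}{\rho}+\sigma(\rho)\Big),\ \ r\sqrt{\log\tfrac1r\,\log\log\log\tfrac1r}\Big\}.$$
In Section 5 we show that, whenever $\sigma(r)/r$ is unbounded, this order is attained almost everywhere by a program with linear numerators and denominators and convex constraints. We then determine all $C^1$ functions of the weights which obey Alexandrov's theorem.

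Several tools are borrowed. Section 3 adapts the proof of Mignot's differentiability theorem [14] by Minty's change of variables, as presented in [1]. The iterated logarithm is that of Makarov [12] and of Anderson and Pitt [3]. The examples use a variant of a construction of Kahane [11] and an extension theorem of Azagra, Le Gruyer and Mudarra [4].

## 2. Preliminaries

Let $m\geqslant2$. The relations $\leqq$ and $<$ between vectors are understood coordinatewise, as are products, quotients, roots, exponentials and logarithms. Put $\mathbf 1=(1,\dots,1)^T$ and $V=\mathbf 1^\perp$, and let $\pi$ be the orthogonal projection of $\mathbb R^m$ onto $V$. Let $\Lambda_+$ be the unit simplex, let $\Lambda_{++}$ be the set of its positive vectors, and write $[v]=v/(\mathbf 1^Tv)$. Constants $C$ may change from line to line, and those written $C_m$ depend only on $m$.

We study the problem
$$(\mathrm{VFP})\qquad \text{V-minimise } F(x)=f(x)/l(x)\quad\text{subject to}\quad x\in X=\{x\in X'\mid g(x)\leqq0\},$$
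where $X'\subset\mathbb R^n$ is open, $f,l:X'\to\mathbb R^m$ and $g:X'\to\mathbb R^p$. Put
$$H(x,\omega)=f(x)-\omega\, l(x),\qquad S=F(X)+\mathbb R^m_+.$$
The *efficient frontier* $E$ consists of those $\omega\in F(X)$ for which $x\in X$ and $F(x)\leqq\omega$ imply $F(x)=\omega$.

A map $h:X'\to\mathbb R^k$ is *pre-invex* if for all $x,y\in X'$ there is a vector $\eta$ such that $y+\tau\eta\in X'$ and $h(y+\tau\eta)\leqq\tau h(x)+(1-\tau)h(y)$ for $0<\tau<1$. We assume throughout that

- **(A1)** $f$, $l$ and $g$ are continuously differentiable and $l>0$ on $X'$;
- **(A2)** $X$ is compact and $g(\hat x)<0$ for some $\hat x\in X'$;
- **(A3)** $(H(\cdot,\omega),g)$ is pre-invex for each $\omega\in S$.

Assumption (A3) holds under the hypothesis of [6] that $(f,g,l,-l)$ is pre-invex. It also holds if $X'$, $f$, $g$ and $-l$ are convex and $f\geqq0$.

**Lemma 2.1.** [16] *Let $h:X'\to\mathbb R^k$ be pre-invex and differentiable. If $h(x)<0$ has no solution, then $\lambda^Th\geqslant0$ on $X'$ for some nonzero $\lambda\geqq0$. For any $\lambda\geqq0$, each stationary point of $\lambda^Th$ minimises it on $X'$.*

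For $U\in\mathbb R_+^{m\times p}$ put
$$L(x,U)=\big(f(x)+Ug(x)\big)/l(x),\qquad G(x,\omega,U)=H(x,\omega)+Ug(x).$$
The first dual of [6] maximises $L(x,U)$ subject to $\nabla_xL(x,U)\alpha=0$ for some $\alpha\in\Lambda_+$. The second maximises $\omega$ subject to $\nabla_xG(x,\omega,U)\beta=0$ for some $\beta\in\Lambda_+$ and to $G(x,\omega,U)\geqq0$, which is the sign used in the proof of [6, Theorem 4.1]. The strong duality theorems of [6] produce solutions with
$$x\in X,\qquad F(x)=\omega,\qquad U\in\mathbb R_+^{m\times p},\qquad Ug(x)=0.\tag{2.1}$$

**Definition 2.1.** Let $\omega\in E$. A vector $\alpha\in\Lambda_+$ is a *first weight* at $\omega$ if $\nabla_xL(x,U)\alpha=0$ for some $(x,U)$ satisfying (2.1). A vector $\beta\in\Lambda_+$ is a *second weight* at $\omega$ if $\nabla_xG(x,\omega,U)\beta=0$ for some such $(x,U)$.

For $\omega\in\partial S$ let
$$B(\omega)=\{\beta\in\Lambda_+\mid \beta^TH(x,\omega)\geqslant0\text{ for all }x\in X\}.$$
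These sets are convex, and the graph of $B$ is closed.

**Proposition 2.1.** (i) *If $\omega\in\partial S$, then $B(\omega)\neq\emptyset$, and for each $\beta\in B(\omega)$ there is $\mu\geqq0$ with*
$$\beta^TH(\cdot,\omega)+\mu^Tg\geqslant0\quad\text{on }X'.\tag{2.2}$$
(ii) *If $\omega\in E$, the second weights at $\omega$ are the elements of $B(\omega)$. The first weights are the vectors $[\beta\, l(x)]$ with $\beta\in B(\omega)$, $x\in X$ and $F(x)=\omega$.*

PROOF: (i) No $x\in X$ satisfies $F(x)<\omega$. Lemma 2.1 therefore gives (2.2) for some nonzero $(\beta,\mu)\geqq0$, and evaluation at $\hat x$ shows that $\beta\ne0$. Thus $[\beta]\in B(\omega)$. For a prescribed $\beta\in B(\omega)$, apply the same argument to the pre-invex map $(\beta^TH(\cdot,\omega),g)$.

(ii) Let $\beta\in B(\omega)$, $x\in X$ and $F(x)=\omega$. By (2.2), $\mu^Tg(x)=0$ and $x$ minimises the left side of (2.2). Hence $\beta$ is a second weight, with $U=\mathbf 1\mu^T$. Conversely, a second weight satisfies (2.2) with $\mu=U^T\beta$, by Lemma 2.1. Finally, $G_i=l_i(L_i-\omega_i)$, so $\nabla_xG_i=l_i(x)\nabla_xL_i$ under (2.1). This identity, which underlies [6, Proposition 5.1], gives the first weights. ∎

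We parametrise $\partial S$ by $s\in V$, putting
$$\varphi(s)=\min_{x\in X}\max_i\big(F_i(x)-s_i\big),\qquad \omega(s)=s+\varphi(s)\mathbf 1.$$
The function $\varphi$ is 1-Lipschitz, so $s\mapsto\omega(s)$ is a bi-Lipschitz map of $V$ onto $\partial S$. Lebesgue null sets of $V$ thus correspond to subsets of $\partial S$ of zero $(m-1)$-dimensional measure. Let
$$\Omega=\{s\in V\mid B(\omega(s))\subset\Lambda_{++}\}.$$
The next result shows that $\Omega$ accounts for almost all of the frontier.

**Proposition 2.2.** *The set $\Omega$ is open, $\omega(\Omega)\subset E$, and $\pi(E)\setminus\Omega$ is null.*

PROOF: Openness follows from the closed graph of $B$. Let $s\in\Omega$. Some $x\in X$ satisfies $F(x)\leqq\omega(s)$, and the existence of a positive vector in $B(\omega(s))$ forces equality for every such $x$. Hence $\omega(s)\in E$.

The set $E$ is Borel, because the points of $F(X)$ dominated by a point of $F(X)$ at distance at least $1/k$ form a compact set. Let $E_i$ be the relatively closed set of those $\omega\in E$ for which some $\beta\in B(\omega)$ has $\beta_i=0$. Suppose that $\omega,\omega'\in E_i$ and $\omega'-\omega=ae_i+b\mathbf 1$, where $e_i$ is the $i$th coordinate vector. Take such a $\beta$ at $\omega$, and $x'\in X$ with $F(x')=\omega'$. Then
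$$0\leqslant\beta^TH(x',\omega)=b\,\beta^Tl(x'),$$
so $b\geqslant0$. By symmetry $b=0$, and efficiency gives $a=0$. Thus each line parallel to $\pi e_i$ meets $\pi(E_i)$ at most once, and $\pi(E_i)$ is null by Fubini's theorem. ∎

**Definition 2.2.** A *dual pair* at $s\in\Omega$ is a pair $(\alpha,\beta)$ with $\beta\in B(\omega(s))$ and $\alpha=[\beta\, l(x)]$, where $x\in X$ and $F(x)=\omega(s)$. For such a pair we put
$$c=\pi\log(\alpha/\beta^2),\qquad \xi=[\beta^2/\alpha]=[e^{-c}].$$

Thus
$$\beta=[\sqrt\alpha\,e^{-c/2}],\qquad [l(x)]=[\sqrt\alpha\,e^{c/2}],\qquad \alpha=[\beta^2e^{c}].\tag{2.3}$$
Over a compact subset of $\Omega$ the triples $(s,\alpha,\beta)$ form a compact set, so the weights are bounded away from zero there.

We write $\alpha(t)$, $\beta(t)$ and $c(t)$ for the values given by an arbitrary dual pair at $t$. *All limits and estimates are meant to hold uniformly over these choices.* This applies in particular to the first-order expansion in the definition of differentiability.

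**Proposition 2.3.** *For $s,t\in\Omega$ put $h=\omega(t)-\omega(s)$, $\delta=c(t)-c(s)$ and $w=\sqrt{\alpha(s)\alpha(t)}$. Then*
$$\sum_i w_ie^{-\delta_i/2}h_i\ \leqslant\ 0\ \leqslant\ \sum_i w_ie^{\delta_i/2}h_i.\tag{2.4}$$

PROOF: Let $x'$ be a point defining the pair at $t$. Then $0\leqslant\beta(s)^TH(x',\omega(s))=\sum_i\beta_i(s)l_i(x')h_i$. By (2.3) this is the right-hand inequality. Exchanging $s$ and $t$ gives the other. ∎

A *modulus* is a continuous, concave, strictly increasing and unbounded function $\sigma:[0,\infty)\to[0,\infty)$ with $\sigma(0)=0$. A function $k$ is of *class $C^{1,\sigma}$* if $|\nabla k(x)-\nabla k(y)|\leqslant C\sigma(|x-y|)$ locally. Put
$$\psi_\sigma(r)=\inf_{\rho>0}\Big(\frac{r^2}\rho+\sigma(\rho)\Big),$$
and, for small $r>0$,
$$\Psi(r)=r\sqrt{\log\tfrac1r\,\log\log\log\tfrac1r},\qquad \Psi_\sigma=\min\{\psi_\sigma,\Psi\}.$$
Since $\psi_\sigma(r)/r=\inf_{k>0}\big(1/k+\sigma(kr)/r\big)$, this quotient is positive and nonincreasing in $r$. In particular, $r\leqslant C\psi_\sigma(r)$ for bounded $r$. The quotient is bounded if $\sigma(r)/r$ is bounded. Otherwise it tends to infinity as $r\to0$, because it is at least $\min\{A,\sigma(r/A)/r\}$ for each $A>0$.

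For a continuous function $u$ on a Euclidean space, let
$$\|u\|_*=\sup_{s,\ v\ne0}|u(s+v)+u(s-v)-2u(s)|/|v|$$
be the Zygmund seminorm. We quote three more results.

**Lemma 2.2.** ([3]; see also [15, (1.1)]) *There is an absolute constant $C$ such that, if $u:\mathbb R\to\mathbb R$ is continuous and $\|u\|_*<\infty$, then for almost every $\tau$*
$$\limsup_{r\downarrow0}|u(\tau+r)-u(\tau)|/\Psi(r)\leqslant C\|u\|_*.$$

**Lemma 2.3.** [9] *For a fixed consistent finite system of linear equations and inequalities, the distance from a point to the solution set is at most a constant times the largest violation at that point.*

**Lemma 2.4.** [4, Theorem 4.11] *Let $\sigma$ be a modulus, $Y\subset\mathbb R^n$ and $N:Y\to\mathbb R^n$. Suppose that, for some $C$,*
$$\rho|N(x)-N(x')|\leqslant N(x)^T(x-x')+C\rho\,\sigma(\rho)\qquad(x,x'\in Y,\ \rho>0).$$
*Then some convex function $g_0$ of class $C^{1,\sigma}$ on $\mathbb R^n$ satisfies $g_0=0$ and $\nabla g_0=N$ on $Y$.*

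The hypothesis is condition $(CW^{1,\sigma})$ of [4] for the jet $(0,N)$, since $\rho\sigma(\rho)/2\leqslant\int_0^\rho\sigma\leqslant\rho\sigma(\rho)$. For Rademacher's theorem, Stepanov's theorem and the area formula we refer to [8].

## 3. A relation between the two weights

We first identify the first weight with the normal to the frontier.

**Lemma 3.1.** *Let $s\in\Omega$. If $B(\omega(s))$ is a single point and $\varphi$ is differentiable at $s$, then the dual pair at $s$ is unique and*
$$\alpha(s)=\mathbf 1/m-\nabla\varphi(s).\tag{3.1}$$

PROOF: Let $x\in X$ and $F(x)=\omega(s)$. Since $\beta(t)^TH(x,\omega(t))\geqslant0$, we have
$$\big(\beta(t)\,l(x)\big)^T\big(\omega(t)-\omega(s)\big)\leqslant0.$$
Also $\beta(t)\to\beta(s)$ as $t\to s$. Put $t=s\pm\varepsilon v$ with $v\in V$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. We obtain $[\beta(s)l(x)]^Tv+\nabla\varphi(s)^Tv=0$ for all $v\in V$, which is (3.1). ∎

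Call $s\in\Omega$ *regular* if the dual pair at $s$ is unique and both $\varphi$ and $c$ are differentiable at $s$. By compactness, $\alpha$ and $\beta$ are continuous at any point with a unique dual pair.

**Theorem 3.1.** *Under* (A1)–(A3), *almost every point of $\Omega$ is regular. Thus, at almost every point of the efficient frontier, the two weights are unique and positive and $[\beta^2/\alpha]$ is differentiable.*

PROOF: Fix a closed ball $K\subset\Omega$ and take $s,t\in K$. In the notation of Proposition 2.3, put $\delta'=\delta-(\varphi(t)-\varphi(s))\mathbf 1$. Then
$$h+\delta'=\big(t+c(t)\big)-\big(s+c(s)\big).$$
Replacing $\delta$ by $\delta'$ multiplies each sum in (2.4) by a positive number. Subtracting the resulting inequalities gives $\sum_iw_i\sinh(\delta'_i/2)h_i\geqslant0$. Since $\delta'$ is bounded, this reads $\sum_ia_i\delta_i'h_i\geqslant0$ with $C^{-1}\leqslant a_i\leqslant C$. Therefore $\sum_ia_ih_i^2\leqslant\sum_ia_i(h_i+\delta_i')^2$, and
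$$|t-s|\leqslant|h|\leqslant C\big|(t+c(t))-(s+c(s))\big|.$$
It follows that the rule $J(s+c(s))=s$, applied to all dual pairs over $K$, defines a Lipschitz map. Extend it to a Lipschitz map $J:V\to V$.

Let $Z$ be the set where $J$ has no derivative or has a singular derivative. By Rademacher's theorem and the area formula, $J(Z)$ is null. Take $s\in\operatorname{int}K\setminus J(Z)$ at which $\varphi$ is differentiable. Every point of $J^{-1}(s)$ is isolated in that set. Fix $x\in X$ with $F(x)=\omega(s)$. The set
$$\{s+\pi\log(l(x)/\beta)\mid\beta\in B(\omega(s))\}$$
is a connected subset of $J^{-1}(s)$, so it is a single point. Hence $B(\omega(s))$ is a single point, and the dual pair at $s$ is unique by Lemma 3.1.

Put $q=s+c(s)$ and $q'=t+c(t)$. Then $q'\to q$ as $t\to s$, so
$$t-s=J(q')-J(q)=DJ(q)(q'-q)+o(|q'-q|).$$
As $DJ(q)$ is invertible, $q'-q=DJ(q)^{-1}(t-s)+o(|t-s|)$. Thus $c$ is differentiable at $s$. The interiors of countably many such balls $K$ cover $\Omega$, and the last assertion follows from Propositions 2.1 and 2.2. ∎

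## 4. Estimates for each weight

We now use Theorem 3.1 to estimate $\alpha$ and $\beta$ separately. The first estimate needs no further smoothness of the data. It rests on the fact that $\alpha$ is nearly affine at every small scale, although the affine map may change with the scale.

**Proposition 4.1.** *Let $s$ be regular and $\lambda>\|Dc(s)\|$. There is $r_0>0$ such that for each $0<r\leqslant r_0$ there are a linear map $A_r:V\to V$ and a polynomial $Q_r$ of degree at most two with*
$$|\alpha(t)-\alpha(s)-A_r(t-s)|\leqslant C_m\lambda r,\qquad|\varphi(t)-Q_r(t)|\leqslant C_m\lambda r^2\qquad(|t-s|\leqslant r).\tag{4.1}$$

PROOF: Put
$$a(v)=\alpha(s+v)-\alpha(s),\qquad \varphi_0(v)=\varphi(s+v)-\varphi(s)+\alpha(s)^Tv,\qquad \nu(r)=\sup_{|v|\leqslant r}|a(v)|.$$
Then $\nu(r)\to0$ as $r\to0$. Apply Proposition 2.3 to $s+v$ and $s+v'$, where $|v|,|v'|\leqslant r$. For small $r$ we have $|\delta|\leqslant2\lambda r\leqslant1$. Since $w_i\leqslant1$ and $|e^{\pm\delta_i/2}-1|\leqslant|\delta_i|$, (2.4) gives $|w^Th|\leqslant|\delta||h|$.

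The geometric mean $w$ differs from the arithmetic mean of $\alpha(s+v)$ and $\alpha(s+v')$ by at most $C\nu(r)^2$. Since $|h|\leqslant C_mr$, we get
$$\Big|\varphi_0(v')-\varphi_0(v)+\tfrac12\big(a(v)+a(v')\big)^T(v'-v)\Big|\leqslant\varepsilon r,\qquad\text{where }\ \varepsilon=C_m\lambda r+C\nu(r)^2.\tag{4.2}$$
Summing over the three sides of the triangle $0,v,v'$ yields
$$|a(v)^Tv'-a(v')^Tv|\leqslant6\varepsilon r.$$
Let $v_1,\dots,v_{m-1}$ be an orthonormal basis of $V$. Fix values $a(rv_j)$ and put $A_rv=r^{-1}\sum_j\big(a(rv_j)^Tv\big)v_j$. The last inequality with $v'=rv_j$, and (4.2) with $v'=0$, give
$$|a(v)-A_rv|\leqslant6\sqrt m\,\varepsilon,\qquad|\varphi_0(v)+\tfrac12v^TA_rv|\leqslant4\sqrt m\,\varepsilon r\qquad(|v|\leqslant r).\tag{4.3}$$

It remains to show that $\nu(r)^2=o(r)$. For $|v|\leqslant r/2$, (4.3) gives $|a(v)|\leqslant\frac12|a(2v)|+9\sqrt m\,\varepsilon$. Hence, for small $r$,
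$$\nu(r/2)\leqslant\tfrac12\nu(r)+C\nu(r)^2+Cr\leqslant\tfrac35\nu(r)+Cr.$$
Iteration gives $\nu(2^{-k})=O((3/5)^k)$. Since $\nu$ is monotone and $(3/5)^2<1/2$, the claim follows. ∎

The next lemma is a simple Whitney-type extension result for the Zygmund class (compare [10]).

**Lemma 4.1.** *Let $K\subset V$ and $\lambda,r_0>0$. Suppose that on every ball with centre in $K$ and radius $r\leqslant r_0$, the function $\varphi$ is within $\lambda r^2$ of a polynomial of degree at most two. Then $\varphi=\Phi_0+\Phi_1$ on $K$, where $\Phi_0\in C^\infty(V)$, $\Phi_1\in C^1(V)$ and $\|\nabla\Phi_1\|_*\leqslant C_m\lambda$.*

PROOF: Fix a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders one and two. Let $\varphi_j$ be the convolution of $\varphi$ with this kernel at scale $2^{-j}$. Choose smooth functions $\chi_j$ which equal one on $K$, are supported at distance less than $2^{-j}$ from $K$, and satisfy $|D^k\chi_j|\leqslant C_m2^{jk}$ for $0\leqslant k\leqslant3$. Take $j_0$ with $2^{1-j_0}\leqslant r_0$, and put $\theta_j=\chi_j(\varphi_{j+1}-\varphi_j)$ for $j\geqslant j_0$.

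The difference $\varphi_{j+1}-\varphi_j$ is unchanged when a polynomial of degree at most two is subtracted from $\varphi$. The hypothesis with $r=2^{1-j}$ therefore gives
$$|D^k\theta_j|\leqslant C_m\lambda2^{(k-2)j}\qquad(0\leqslant k\leqslant3).$$
Put $\Phi_0=\varphi_{j_0}$ and $\Phi_1=\sum_{j\geqslant j_0}\theta_j$. The series converges in $C^1$ and telescopes to $\varphi-\varphi_{j_0}$ on $K$. A second difference of $\nabla\Phi_1$ with step $v$ is at most $C_m\lambda\sum_j\min\{2^{-j},2^j|v|^2\}\leqslant C_m\lambda|v|$. ∎

We can now bound the fluctuation of the weights by the derivative of their combination.

**Theorem 4.1.** *Under* (A1)–(A3), *for almost every $s\in\Omega$,*
$$\limsup_{t\to s}\frac{|\alpha(t)-\alpha(s)|}{\Psi(|t-s|)}\leqslant C_m\|Dc(s)\|\qquad\text{and}\qquad|\beta(t)-\beta(s)|=O\big(\Psi(|t-s|)\big).$$

PROOF: Fix positive rationals $\lambda$ and $r_0$. Let $K$ be the set of regular points at which (4.1) can be satisfied for all $r\leqslant r_0$. Lemma 4.1 gives a function $\Phi=\Phi_0+\Phi_1$ equal to $\varphi$ on $K$, with $\|\nabla\Phi_1\|_*\leqslant C_m\lambda$.

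We have $\nabla\Phi=\nabla\varphi$ almost everywhere on the closed set $\{\Phi=\varphi\}$. Hence some Borel set $K'$ of regular points contains almost all of $K$ and satisfies $\alpha=\mathbf 1/m-\nabla\Phi$ on $K'$.

Apply the Lebesgue density theorem to $K'$, and Lemma 2.2 to the components of $\nabla\Phi_1$, on each line parallel to a basis vector $v_j$. By Fubini's theorem, almost every $s\in K$ has the following property. For each $j$ and all small $r$ there is $\tau\in[r/2,r]$ with $s+\tau v_j\in K'$ and
$$|\alpha(s+\tau v_j)-\alpha(s)|=|\nabla\Phi(s+\tau v_j)-\nabla\Phi(s)|\leqslant C_m\lambda\Psi(r).$$
Here $\Phi_0$ contributes only $O(r)=o(\Psi(r))$. By (4.1) it follows that $r\|A_r\|\leqslant C_m\lambda\Psi(r)$. A second use of (4.1) gives $|\alpha(t)-\alpha(s)|\leqslant C_m\lambda\Psi(r)$ whenever $|t-s|\leqslant r$.

Discard the null sets belonging to all pairs $(\lambda,r_0)$. By Proposition 4.1 we may let $\lambda$ decrease to $\|Dc(s)\|$ at each remaining regular point. The estimate for $\beta$ follows from (2.3). ∎

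The second estimate uses the smoothness of the data. It needs neither independence of the constraint gradients nor a second-order sufficient condition.

**Theorem 4.2.** *Assume* (A1)–(A3), *and let $f$, $l$ and $g$ be of class $C^{1,\sigma}$. Then at every regular point $s$,*
$$|\alpha(t)-\alpha(s)|+|\beta(t)-\beta(s)|=O\big(\psi_\sigma(|t-s|)\big).$$

PROOF: Fix $x\in X$ with $F(x)=\omega(s)$. Let $t$ be near $s$ and put $r=|t-s|$. By (2.2) there is $\mu(t)\geqq0$ with
$$P=\beta(t)^TH(\cdot,\omega(t))+\mu(t)^Tg\geqslant0\quad\text{on }X'.$$
Evaluation at $\hat x$ shows that $\mu(t)$ is bounded.

By (2.3), the number $\beta(t)^TH(x,\omega(t))=-\sum_i\beta_i(t)l_i(x)h_i$ is a bounded positive multiple of $-\sum_iw_ie^{-\delta_i/2}h_i$. By (2.4) and the differentiability of $c$ at $s$,
$$0\leqslant-\sum_iw_ie^{-\delta_i/2}h_i\leqslant2\sum_iw_i\sinh(\delta_i/2)h_i\leqslant Cr^2.$$
Since $\mu(t)^Tg(x)\leqslant0\leqslant P(x)$, it follows that
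$$P(x)\leqslant Cr^2,\qquad|\mu(t)^Tg(x)|\leqslant Cr^2.$$
Move a distance $\rho$ from $x$ in the direction of steepest descent of $P$. There is $\rho_0>0$, independent of $t$, such that for $\rho\leqslant\rho_0$
$$0\leqslant P(x)-\rho|\nabla P(x)|+C\rho\,\sigma(\rho).$$
Thus $|\nabla P(x)|\leqslant C(r^2/\rho+\sigma(\rho))$. This also holds for $\rho>\rho_0$, because $\nabla P(x)$ is bounded. Hence $|\nabla P(x)|\leqslant C\psi_\sigma(r)$.

Now consider the following linear system in $(\beta,\mu)$, which does not depend on $t$:
$$\beta\in\Lambda_+,\qquad\mu\geqq0,\qquad\mu^Tg(x)=0,\qquad\nabla_xH(x,\omega(s))\beta+\nabla g(x)\mu=0.$$
It is consistent by (2.2). By Lemma 2.1 each solution has $\beta\in B(\omega(s))=\{\beta(s)\}$. The point $(\beta(t),\mu(t))$ violates the system by $O(r+\psi_\sigma(r))=O(\psi_\sigma(r))$. Lemma 2.3 gives the estimate for $\beta$, and (2.3) gives that for $\alpha$. ∎

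**Corollary 4.1.** *Under the hypotheses of Theorem 4.2, for almost every $s\in\Omega$,*
$$|\alpha(t)-\alpha(s)|+|\beta(t)-\beta(s)|=O\big(\Psi_\sigma(|t-s|)\big).$$
*If the gradients of the data are locally Lipschitz, then $\alpha$ and $\beta$ are differentiable almost everywhere in $\Omega$.*

PROOF: The first statement combines Theorems 3.1, 4.1 and 4.2. For the second, take $\sigma(r)=r$, so that $\psi_\sigma(r)=2r$. The largest and the smallest possible value of $\beta_i(t)$ are then pointwise Lipschitz functions of $t$ at each regular point. By Stepanov's theorem both are differentiable almost everywhere. They are ordered and agree at regular points, so their derivatives agree almost everywhere. The same argument applies to $\alpha_i$. ∎

**Remark 4.1.** Let $\sigma(r)=r\log^\gamma(1/r)$ near zero. Then $\Psi_\sigma(r)$ has order $r\log^{\gamma/2}(1/r)$ for $0\leqslant\gamma\leqslant1$. For $\gamma>1$, and for every Hölder modulus of exponent less than one, $\Psi_\sigma=\Psi$ near zero.

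## 5. Sharpness

We first construct programs with prescribed weights.

**Proposition 5.1.** *Let $\sigma$ be a modulus and $s_0,c_0\in V$. Let $\Phi\in C^1(V)$ and put $\alpha(s)=\mathbf 1/m-\nabla\Phi(s)$. Suppose that*
$$\alpha\geqq\kappa\mathbf 1\ \text{ for some }\kappa>0,\qquad\|\alpha\|_*<\infty,\qquad|\alpha(t)-\alpha(s)|\leqslant C\psi_\sigma(|t-s|).$$
*Then there is a program satisfying* (A1)–(A3), *with $f$ and $l$ linear and $g$ convex of class $C^{1,\sigma}$, with the following property. There are an open neighbourhood $W^\circ\subset\Omega$ of $s_0$, of full measure in $\pi(E)$, and a constant $k>0$ such that at each $s\in W^\circ$ we have $\varphi(s)=\Phi(s)$, the dual pair is unique, its first weight is $\alpha(s)$, and $c(s)=c_0+2k(s-s_0)$.*

PROOF: Put $\omega(s)=s+\Phi(s)\mathbf 1$ and $h=\omega(t)-\omega(s)$. Let $\bar\alpha$ be the mean of $\alpha$ on the segment from $s$ to $t$. Then $\bar\alpha^Th=0$, so
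$$\max_ih_i\geqslant\sum_{h_i>0}\bar\alpha_ih_i=\tfrac12\sum_i\bar\alpha_i|h_i|\geqslant\kappa|h|/2.\tag{5.1}$$
Let $\bar\omega=\omega(s_0)+\mathbf 1$, and put $W=\{s\mid\omega(s)\leqq\bar\omega\}$ and $W^\circ=\{s\mid\omega(s)<\bar\omega\}$. By (5.1), $W$ is compact. The derivative of $\omega_i$ in the direction $\pi e_i$ is $1-\alpha_i>0$, so $W\setminus W^\circ$ is null.

On the segment from $s$ to $t$, the map $\alpha$ differs from its affine interpolant by at most $\|\alpha\|_*|t-s|$. To see this, take the second difference centred at a point of largest deviation and reaching the nearer endpoint. Hence
$$\big|\tfrac12(\alpha(s)+\alpha(t))-\bar\alpha\big|\leqslant C|t-s|.$$
A bounded function of finite Zygmund seminorm has modulus of continuity $O(r\log(1/r))$, so also $|\alpha(t)-\alpha(s)|^2\leqslant C|t-s|$. Thus $w=\sqrt{\alpha(s)\alpha(t)}$ satisfies $|w-\bar\alpha|\leqslant C|t-s|$, and $|w^Th|\leqslant C|h|^2$.

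All the terms $w_i(e^{kh_i}-1)h_i$ are nonnegative. Keeping the one with the largest $h_i$ and using (5.1), we obtain, for large $k$,
$$\sum_iw_ie^{kh_i}h_i\geqslant-C|h|^2+k\kappa^3|h|^2/4\geqslant|t-s|^2\qquad(s,t\in W).\tag{5.2}$$
Fix such a $k$, put $a=c_0/2-ks_0$, and define
$$z(s)=\sqrt{\alpha(s)}\,e^{k\omega(s)+a},\qquad b(s)=\sqrt{\alpha(s)}\,e^{-k\omega(s)-a},$$
$$x(s)=\big(\omega(s)z(s),\,z(s)\big),\qquad N(s)=\big(-b(s),\,b(s)\omega(s)\big).$$
The map $s\mapsto x(s)\in\mathbb R^{2m}$ is injective, and $N(s)^Tx(s)=0$. With $r=|t-s|$, (5.2) says that $N(s)^T(x(s)-x(t))\geqslant r^2$. On $W$ we have $|N(s)-N(t)|\leqslant C_1\psi_\sigma(r)$ for some $C_1\geqslant1$. Testing the infimum which defines $\psi_\sigma$ at $C_1\rho$ gives
$$\rho|N(s)-N(t)|\leqslant r^2+C_1^2\rho\,\sigma(\rho).$$
By Lemma 2.4 there is a convex $g_0$ of class $C^{1,\sigma}$ with $g_0(x(s))=0$ and $\nabla g_0(x(s))=N(s)$ for $s\in W$.

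Choose $R$ with $R^{-1}\mathbf 1<z(s)<R\mathbf 1$ on $W$. On $X'=\{(y,z)\in\mathbb R^{2m}\mid z>0\}$ consider the program
$$\text{V-minimise } y/z\quad\text{subject to}\quad g_0(y,z)\leqslant0,\quad y\leqq\bar\omega z,\quad R^{-1}\mathbf 1\leqq z\leqq R\mathbf 1.$$
Assumptions (A1) and (A3) are clear, and $x(s)$ is feasible for each $s\in W$. A feasible $x$ satisfies $N(s)^Tx\leqslant g_0(x)\leqslant0$, that is,
$$b(s)^TH(x,\omega(s))\geqslant0\qquad(s\in W).\tag{5.3}$$
Together with the affine constraints this bounds $y$, so $X$ is compact. For small $\varepsilon>0$ the point $x(s_0)+\varepsilon(\mathbf 1,0)$ satisfies all constraints strictly. Thus (A2) holds.

By (5.3), $\omega(W)\subset E$, and so $\varphi=\Phi$ on $W$. No value $F(x)$ with $x\in X$ lies below the hypersurface $\omega(V)$. Otherwise the segment from $F(x)$ to $\bar\omega$ would cross the hypersurface at a point of $\omega(W)$ dominated by $F(x)$. Thus $\omega(s)\leqq F(x)\leqq\bar\omega$ for $s=\pi F(x)$, and it follows that $E=\omega(W)$.

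Finally, let $s\in W^\circ$ and $\beta\in B(\omega(s))$. Only $g_0$ is active at $x(s)$. The left side of (2.2) is stationary there, and its derivative in $y$ shows that $\beta=[b(s)]$. Hence $s\in\Omega$. By Lemma 3.1 the dual pair is unique with first weight $\alpha(s)$, and $c(s)=\pi\log(z(s)/b(s))=c_0+2k(s-s_0)$. ∎

The required fluctuation comes from a random walk which pauses whenever it reaches the size allowed by $\sigma$.

**Lemma 5.1.** *Let $\sigma$ be a modulus with $\sigma(r)/r$ unbounded. There is a bounded continuous $u:\mathbb R\to\mathbb R$ with $u(0)=0$, $\|u\|_*<\infty$ and $|u(\tau+r)-u(\tau)|\leqslant C\psi_\sigma(|r|)$, such that*
$$\limsup_{r\downarrow0}|u(\tau+r)-u(\tau)|/\Psi_\sigma(r)>0\quad\text{for almost every }\tau.$$

PROOF: The sequence $a_j=4^j\psi_\sigma(4^{-j})$ is nondecreasing and tends to infinity. Let $\epsilon_j(\tau)$ be $0,1,-1,0$ according as the $j$th base-four digit of the fractional part of $\tau$ is $0,1,2,3$. Put $M_0=0$ and
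$$M_{j+1}=\begin{cases}M_j+\epsilon_{j+1}&\text{where }|M_j|<a_j,\\ M_j&\text{elsewhere.}\end{cases}$$
Then $|M_j|\leqslant a_j+1$, and $M_j$ is constant on the base-four intervals of length $4^{-j}$. Its values on adjacent intervals differ by at most $2$. This follows by induction, because the outer quarters of an interval inherit its value.

Let $u_j(\tau)=\int_0^\tau M_j$. Since $|u_{j+1}-u_j|\leqslant4^{-j-1}$, these functions converge to a bounded continuous $u$ with $|u-u_j|\leqslant4^{-j}/3$. Therefore
$$|u(\tau+r)-u(\tau)-rM_j(\tau)|\leqslant3\cdot4^{-j}\qquad(|r|\leqslant4^{-j}).\tag{5.4}$$
For $4^{-j-1}<|r|\leqslant4^{-j}$, (5.4) bounds second differences by $24|r|$ and first differences by $|r|(a_j+13)\leqslant C\psi_\sigma(|r|)$. For $|r|>1$ the required bounds follow from the boundedness of $u$.

On $[0,1)$ the $\epsilon_j$ are independent and identically distributed, with mean zero and variance $1/2$. By the classical law of the iterated logarithm, for almost every $\tau$,
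$$\limsup_{j\to\infty}\frac{\epsilon_1(\tau)+\dots+\epsilon_j(\tau)}{\sqrt{j\log\log j}}=1.$$
For such a $\tau$, either $|M_j(\tau)|\geqslant a_j$ infinitely often, or $M_j(\tau)$ eventually differs from $\epsilon_1(\tau)+\dots+\epsilon_j(\tau)$ by a constant. In both cases
$$|M_j(\tau)|\geqslant\tfrac12\min\big\{a_j,\sqrt{j\log\log j}\big\}$$
infinitely often. The right side tends to infinity and has the order of $4^j\Psi_\sigma(4^{-j})$. Now apply (5.4) with $r=4^{-j}$. ∎

Combining the two constructions, we see that Corollary 4.1 cannot be improved.

**Theorem 5.1.** *Let $m\geqslant2$, and let $\sigma$ be a modulus with $\sigma(r)/r$ unbounded. There is a program satisfying* (A1)–(A3), *with $f$ and $l$ linear and $g$ convex of class $C^{1,\sigma}$, such that $\Omega\ne\emptyset$ and, for almost every $s\in\Omega$,*
$$\limsup_{t\to s}\frac{|\alpha(t)-\alpha(s)|}{\Psi_\sigma(|t-s|)}>0,\qquad\limsup_{t\to s}\frac{|\beta(t)-\beta(s)|}{\Psi_\sigma(|t-s|)}>0.$$
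*In particular, at almost every point of its frontier neither weight is differentiable.*

PROOF: Choose any $\omega_0=s_0+\tau_0\mathbf 1$ with $s_0\in V$, any $\alpha_0\in\Lambda_{++}$ and $c_0\in V$, and a unit vector $v\in V$. With $u$ from Lemma 5.1, put
$$\Phi(s)=\tau_0-\alpha_0^T(s-s_0)-\varepsilon\int_0^{v^T(s-s_0)}u(\tau)\,d\tau.$$
For small $\varepsilon>0$, Proposition 5.1 gives a program with $\omega(s_0)=\omega_0$ and
$$\alpha(s)=\alpha_0+\varepsilon\,u\big(v^T(s-s_0)\big)v,\qquad c(s)=c_0+2k(s-s_0)\qquad(s\in W^\circ).\tag{5.5}$$
Taking $t=s+rv$, we obtain the assertion for $\alpha$ from Lemma 5.1 and Fubini's theorem. The assertion for $\beta$ follows, because $\alpha=[\beta^2e^c]$, the map $c$ is affine, and $\Psi_\sigma(r)/r\to\infty$. ∎

Finally, we show that Theorem 3.1 and Corollary 4.1 account for all cases in which Alexandrov's theorem survives.

**Theorem 5.2.** *Let $m\geqslant2$, let $\sigma$ be a modulus, and let $\Theta:\mathbb R^m\times\Lambda_{++}\times\Lambda_{++}\to\mathbb R$ be continuously differentiable. The following are equivalent.*

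(i) *For every program satisfying* (A1)–(A3) *with data of class $C^{1,\sigma}$, the quantity $\Theta(\omega(s),\alpha(s),\beta(s))$ is differentiable at almost every $s\in\Omega$.*

(ii) *Either $\sigma(r)/r$ is bounded, or $\Theta(\omega,\alpha,\beta)$ depends only on $\omega$ and $[\beta^2/\alpha]$.*

*The equivalence remains true if* (i) *is restricted to programs with $f$ and $l$ linear and $g$ convex.*

PROOF: By (2.3), the map $(\alpha,\beta)\mapsto(\alpha,c)$ is a diffeomorphism of $\Lambda_{++}\times\Lambda_{++}$ onto $\Lambda_{++}\times V$. Write $\Theta=\widetilde\Theta(\omega,\alpha,c)$. The second alternative in (ii) says that $\widetilde\Theta$ does not depend on $\alpha$. Hence (ii) implies (i), by Corollary 4.1 and Theorem 3.1.

Suppose that (ii) fails. Since $\Lambda_{++}$ is convex, there are a point $(\omega_0,\alpha_0,c_0)$ and a unit vector $v\in V$ such that the derivative of $\widetilde\Theta$ with respect to $\alpha$ in the direction $v$ is nonzero at that point. Take the program (5.5) with these data, and write $\Theta(s)$ for the value along its frontier. For $s$ near $s_0$ this derivative, evaluated at $(\omega(s),\alpha(s),c(s))$, is a number $d(s)\neq0$. With $\tau=v^T(s-s_0)$ we have
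$$\Theta(s+rv)-\Theta(s)=\varepsilon\big(d(s)+o(1)\big)\big(u(\tau+r)-u(\tau)\big)+O(r).$$
By Lemma 5.1 the difference quotients of $\Theta$ are unbounded at almost every $s$ near $s_0$. Thus (i) fails for a program with $f$ and $l$ linear and $g$ convex. ∎

## 6. Conclusion

Two questions are left open. The first concerns Theorem 4.1, where Theorem 5.1 shows that the order $\Psi$ is exact. What is the best constant $C_m$, even for two objectives?

The second concerns compactness. We used it to keep the weights away from the boundary of the simplex and to pass from their uniqueness to their continuity. It would be useful to know whether Theorem 3.1 holds for unbounded feasible sets, where the frontier need not be closed.
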